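# WHAT A SIZER MAP PROVES ABOUT THE TRUE CURVE

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A SiZer map reports the sign of the slope of a Gaussian smooth of a density wherever that sign is significant. By causality, every mode shown at a given bandwidth proves a mode of the density. We ask how much these signs prove altogether, when the map is confined to a fixed window in scale space and the competing densities are unrestricted. If the smooths in the window are unimodal, the signs never prove a second mode, and they do not restrict the position of the first. If the window shows two modes, then under a non-degeneracy condition on the next merger of critical points, a sufficiently complete map proves *every* mode of the true density. This includes modes that are invisible at all bandwidths in the window. When the window covers the support, the condition fails only if all the critical points collapse into one point at once. The proof rests on a Harnack inequality for solutions of the heat equation with boundedly many sign changes. We also give an explicit lower bound for the number of hidden modes in terms of the drift velocities of the visible ones. No rates of convergence are obtained.

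## 1 Introduction : SiZer and the True Curve

Let $f$ be a probability distribution on the line, and let $f_h$ be its convolution with the $N(0,h^2)$ density. Chaudhuri and Marron (1999, 2000) avoided the bias problem of curve estimation by making the surface $f_h(x)$ the target of inference. Their SiZer map colors a point $(x,h)$ of a fixed window $I\times H$ blue if $f_h'(x)$ is significantly positive, and red if it is significantly negative. Elsewhere it asserts nothing about the sign. As the sample grows, the colored regions fill out the sets where $f_h'>0$ and $f_h'<0$.

The data analyst still wants to know which features of $f$ itself are real. The usual link between the map and $f$ is *causality*: the number of modes of $f_h$ cannot increase with $h$ [see Silverman (1981)]. Let $N(f)$ be the supremum of these numbers over $h>0$. For a piecewise monotone density this is the ordinary number of modes. A row of the map that shows $r$ modes proves $N(f)\ge r$, and it is natural to suppose that the map proves little else.

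To make the question precise, say that a probability distribution $g$ *agrees with $f$ on $Q$* if $g_h'(x)f_h'(x)\ge0$ for all $(x,h)\in Q$. Define

$$N^*(f)=\sup_Q\ \min\{N(g) : g \text{ agrees with } f \text{ on } Q\},$$

where $Q$ runs over the compact subsets of $I\times H$ on which $f_h'(x)\neq0$. This is the number of modes that correct colors in the window eventually force. No condition is placed on the support, tails or smoothness of $g$.

We show that, apart from degenerate mergers, $N^*(f)$ is all or nothing. If $f_h$ is unimodal throughout $H$, then $N^*(f)=1$. If two modes are visible in the window and Condition A of Section 3 holds, then

$$N^*(f)=N(f).$$

In the typical case it is enough to know the colors in arbitrarily small neighborhoods of two modes and the antimode between them. These colors force all the other modes of $f$, however narrow or distant, and they locate them among competitors with a bounded number of modes.

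The closest earlier results are the "fingerprint theorems" of computer vision. Yuille and Poggio (1985) recovered almost every polynomial signal from its zero crossings in scale space, and Hummel and Moniot (1989) studied reconstruction using also the gradient along the crossings. Allen and Kon (2014) proved that an exponentially decaying function on the line is determined, up to a factor, by the zeros of its smoothed second derivative. They also showed that their theorem fails under algebraic decay.

These results require the zero curves exactly, whereas a SiZer map only confines them to thin bands. A sequence of competitors that fit ever thinner bands need not converge to a distribution. After rescaling, it may have no limit, or a limit that grows like $\exp(cx^2)$ and blows up at a finite bandwidth. Theorem 2.1 shows that this loss of control is real when one mode is visible. Our main task is to exclude it when two are visible.

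Minimizing the number of modes over a confidence set is the method of Donoho (1988). Lower bounds from local tests at shrinking scales were developed by Dümbgen and Walther (2008), among others. Here the scales do not shrink and only signs are retained.

Section 2 gives two results on the motion of modes. Section 3 contains the main theorems, and Section 4 applies them to SiZer. All proofs are in Section 5.

## 2 The Mode Tree Beyond Causality

Throughout, $I\subset(-\infty,\infty)$ and $H\subset(0,\infty)$ are compact intervals of positive length. A critical point of $f_h$ is *non-degenerate* if $f_h''\ne0$ there. Such a point moves with finite velocity as $h$ varies [see Theorem 2.2 of Chaudhuri and Marron (2000)]. The trajectories form the mode tree of Minnotte and Scott (1993) and the corresponding antimode tree. Our first result is that a single trajectory can approximate any continuous curve.

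**Theorem 2.1 :** *Let $\gamma$ be a continuous function on $H$, let $c$ be a real number, and let $\epsilon>0$. There is a compactly supported unimodal density $g$, with its unique maximum at $c$, such that for every $h\in H$ the only critical point of $g_h$ lies within $\epsilon$ of $\gamma(h)$.*

Enciso, García-Ferrero and Peralta-Salas (2019) constructed solutions of the heat equation having a local maximum that follows a prescribed curve. The point of Theorem 2.1 is that the initial curve is unimodal, with its mode wherever we please.

Several trajectories cannot move so freely. The next theorem strengthens Silverman's inequality by taking their velocities into account.

**Theorem 2.2 :** *Let $x_1<\cdots<x_{2r-1}$ be consecutive critical points of $f_h$, all non-degenerate, the first and last being modes. Put*

$$y_j=x_j-\frac h2\,\frac{dx_j}{dh}-h^2\sum_{i\ne j}\frac1{x_j-x_i}.$$

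*Let $D\ge0$ be the largest integer such that, for some level $y$, the sequence $(y_j-y)$ has a subsequence of length $2D$ with signs $+,-,\ldots,+,-$. Then $N(f)\ge r+D$.*

Thus if $f$ has only the $r$ modes that are seen, then $y_1\le\cdots\le y_{2r-1}$. For example, suppose that a mode, an antimode and a mode are momentarily at rest, with equal spacing $w$. If $w^2<3h^2/2$, then $f$ has a third mode.

## 3 Rigidity of the Scale Space Surface

It is convenient to put $t=h^2$ and to write $\phi_t$ for the $N(0,t)$ density. For a tempered distribution $\mu$, the function $u(x,t)=(\phi_t*\mu)(x)$ is analytic for $t>0$ and solves the heat equation $u_t=\frac12u_{xx}$. The choice $\mu=f'$ gives the slope surface of a density. Other choices give higher derivatives, and the Priestley–Chao and Gasser–Müller regression surfaces.

Let $\mathcal U_K$, for $K\ge1$, be the class of such $u$ for which $u(\cdot,t)$ has at most $K$ sign changes for every $t>0$. If $N(g)\le k$, the slope surface of $g$ belongs to $\mathcal U_{2k-1}$. Members of $\mathcal U_K$ share a basic property of positive solutions: their size on one short interval controls their whole past.

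**Theorem 3.1 :** *Let $J$ be a compact interval of positive length and let $t_0>0$. For $u\in\mathcal U_K$ put $M=\max_{x\in J}|u(x,t_0)|$. Then for $0<t<t_0$ and all $x$,*

$$|u(x,t)|\le CM\exp\left\{\frac{x^2}{2(t_0-t)}+C|x|\right\},$$

*where $C$ depends only on $K,J,t,t_0$. Also, if $\psi$ is smooth with compact support, then $|\int\psi(x)u(x,t)\,dx|\le CM$ for $0<t\le t_0/2$, where $C$ depends only on $K,J,t_0,\psi$.*

The main theorem needs some terminology. A zero of $u(\cdot,t_*)$ of order $k\ge2$ is the meeting point of exactly $k$ curves of simple zeros coming from $t<t_*$ [see (1) below]. We call these curves its *branches*. A *run* is a set of at least three consecutive zeros of $u(\cdot,t)$ at one time $t$, all of them simple. We follow the members of a run as $t$ increases, for as long as they all remain simple.

**Condition A :** *The members of the run remain bounded up to a finite time $t_*$, at which at least one of them reaches a multiple zero. At that time, either*

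*(A1) only one member reaches a multiple zero, or*

*(A2) all the branches of some multiple zero belong to the run, and some member of the run does not tend to that zero.*

Consider the slope surface of a probability distribution and a run that begins and ends with a mode. The first sentence of Condition A is then automatic, as we check in the proof of Theorem 3.3. The whole condition therefore holds if the degenerate critical points have $f_h'''\ne0$ and occur at distinct bandwidths. Indeed, such a point has two branches, of which either one or both belong to the run.

**Theorem 3.2 :** *Let $u=\phi_t*\mu$, and let $\Omega$ be an open subset of the half plane $t>0$ containing a run of $u$ that satisfies Condition A. Let $u_n=\phi_t*\mu_n$ be non-zero members of $\mathcal U_K$. Suppose that for every compact $Q\subset\Omega$ on which $u$ has no zero, we have $uu_n\ge0$ on $Q$ for all large $n$. Then $u\in\mathcal U_K$, and there are constants $c_n>0$ such that $c_n\mu_n\to\mu$ in the sense of distributions on the line.*

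Note that $\Omega$ need only contain the members of the run at one time. The merger in Condition A may take place far above $\Omega$.

**Theorem 3.3 :** *Let $f$ be a probability distribution and let $H=[h_0,h_1]$.*

*(a) If $f_{h_0}$ is unimodal, then $N^*(f)=1$.*

*(b) If the interior of $I\times H$ contains a run of critical points satisfying Condition A, then $N^*(f)=N(f)$, whether this is finite or infinite.*

*(c) Suppose that $f$ is supported in the interior of $I$ and that $f_{h_0}$ has at least two modes. Then there is a first bandwidth $h_*>h_0$ with a degenerate critical point. If $f_{h_*}$ has more than one critical point, the hypothesis of (b) holds.*

As an illustration, put masses proportional to $e^{\pm\theta}$ at $\pm1$, with $\theta\neq0$, and take $h_0$ small enough to show both modes. The critical points solve $x=\tanh(x/t+\theta)$, and this equation has no triple root. Now replace each atom by a cluster with any number of modes. If the clusters are narrow enough, there is still no triple critical point for $h\ge h_0$, and part (c) applies with $I=[-2,2]$. The map never displays more than two modes, but it eventually proves all of them.

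The case excluded from (c) is the collapse of all the critical points into one, as happens for a symmetric bimodal density. We do not know whether $N^*(f)=N(f)$ always holds in that case.

## 4 Some Applications

Let $\hat f_h$ be the Gaussian kernel density estimate from $n$ independent observations with distribution $f$. Put

$$\Delta_n=\sup_{I\times H}|\hat f_h'(x)-f_h'(x)|.$$

Color $(x,h)$ blue if $\hat f_h'(x)>\lambda_n$, and red if $\hat f_h'(x)<-\lambda_n$. We assume that $0<\lambda_n\to0$ in probability and that $\liminf Pr\{\Delta_n<\lambda_n\}\ge1-\alpha$. Chaudhuri and Marron (2000, Theorems 3.3 and 4.1) show that $\Delta_n=O_P(n^{-1/2})$ and supply such thresholds.

Call a probability distribution $g$ *compatible* with the map if $g_h'\ge0$ on the blue set and $g_h'\le0$ on the red set. Let $\hat N_n$ be the least value of $N(g)$ over compatible $g$, with $\hat N_n=\infty$ if there is none. This is the largest lower bound for the number of modes that follows from the signs alone. Probabilities below are inner probabilities where necessary.

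**Theorem 4.1 :** *For every $f$ we have $\liminf Pr\{\hat N_n\le N(f)\}\ge1-\alpha$.*

*(a) If $f_{h_0}$ is unimodal, then $\liminf Pr\{\hat N_n=1\}\ge1-\alpha$.*

*(b) Assume the hypothesis of Theorem 3.3(b). Then $Pr\{\hat N_n\ge k\}\to1$ for every integer $k\le N(f)$. In particular, if $N(f)<\infty$, then $\liminf Pr\{\hat N_n=N(f)\}\ge1-\alpha$.*

*(c) Under the same hypothesis, fix an integer $k$ and an open interval $J$ on which $f$ is not non-increasing. With probability tending to one, no compatible $g$ with $N(g)\le k$ is non-increasing on $J$. The same holds for "non-decreasing".*

Monotonicity here refers to the sign of the distributional derivative. Applying (c) on the two sides of a true mode shows that all compatible densities with at most $k$ modes eventually have a mode near it. This is so even if that mode lies outside $I$.

The proof is by compactness and gives no sample size. It also treats the map as a colored region rather than a finite grid of pixels. We would not expect the method to compete with a smaller bandwidth as a way of finding a narrow mode. Its purpose is to determine what inference about the smooths implies for the true curve.

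## 5 Appendix : The Proofs

Write $\phi=\phi_1$, and let $He_k$ be the monic Hermite polynomials orthogonal with respect to $\phi$. Besides the maximum principle, we use the following published facts.

**(F1)** Let $\rho$ be continuous and decay faster than every exponential, and put $L\rho(z)=\int e^{zy}\rho(y)\,dy$. If $L\rho$ has signs $+,-,\ldots,+,-$ at $2D$ increasing points, then so does $\rho$ at some $2D$ increasing points [Karlin (1968), Chapter 5].

**(F2)** If $w\ge0$ solves the heat equation on a rectangle, then on any compact subset of the interior, $w$ is bounded by a constant times its value at a given interior point of the top side [see Moser (1964)].

**(F3)** Distinct Hermite polynomials have no common non-zero root. This follows from the irreducibility over the rationals of $He_k$ for even $k>2$, and of $He_k(x)/x$ for odd $k>1$ [Schur (1929, 1931)]. Allen and Kon (2014) used the arithmetic of Hermite zeros in a similar way, at infinite scale.

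**(F4)** A smooth solution of a linear parabolic equation with analytic coefficients on $[0,1]\times(t',t'')$, vanishing on both lateral sides, is jointly analytic [Kinderlehrer and Nirenberg (1978)].

**(F5)** The Laplace transform of a positive measure on $[0,\infty)$ has no analytic continuation across its abscissa of convergence, when that is finite [Landau's theorem; see Widder (1941), Chapter II].

We also need the local form of a zero [cf. Angenent (1988)]. Let $w\not\equiv0$ be an analytic solution of the heat equation near $(x_*,t_*)$. Write $w(x,t_*)=\sum_{j\ge k}a_j(x-x_*)^j$ with $a_k\ne0$. The equation determines all the $t$ derivatives, and hence

$$w(x_*+s\xi,\ t_*-s^2)=s^k\{a_kHe_k(\xi)+O(s)\},\tag{1}$$

where the expression in braces is analytic in $(\xi,s)$.

Let $\zeta_1<\cdots<\zeta_k$ be the roots of $He_k$. The implicit function theorem gives $k$ branches $x=x_*+s\xi_i(s)$, with $\xi_i$ analytic and $\xi_i(0)=\zeta_i$. By Rouché's theorem there are no other zeros nearby. Allowing imaginary $s$ shows also that multiple zeros are isolated in the plane.

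**Proof of Theorem 2.1 :** Regard $\gamma$ as a function of $t$. Let $B$ and $R$ be the graphs of $\gamma-\epsilon$ and $\gamma+\epsilon$, and let $\chi$ equal $1$ on $B$ and $-1$ on $R$. For $a<c<b$, the slope surface of the uniform density on $[a,b]$ is a positive multiple of

$$u_{ab}(x,t)=\phi_t(x-a)-\phi_t(x-b).$$

We claim that some convex combination of the functions $\chi u_{ab}$ is strictly positive on $B\cup R$. If not, the Hahn–Banach theorem gives a probability measure $\lambda$ on $B\cup R$ with $\int\chi u_{ab}\,d\lambda\le0$ whenever $a<c<b$.

Let $T$ be the largest time in the support of $\lambda$. Put $x_0=\gamma(T)$, and take $a=x_0-\ell$ and $b=x_0+\ell$ with $\ell$ large. Then

$$u_{ab}(x,t)=2\phi_t(x-x_0)\,e^{-\ell^2/2t}\sinh\{\ell(x_0-x)/t\}.$$

Choose $\delta\in(0,T)$ so that $|\gamma(t)-x_0|<\epsilon/2$ for $T-\delta\le t\le T$. At these times $\chi u_{ab}>0$. The times $t>T-\delta/2$ have positive $\lambda$ measure, so they contribute at least $C^{-1}\exp\{-\ell^2/(2T-\delta)\}$ to the integral. The times $t\le T-\delta$ contribute at most $C\exp\{C\ell-\ell^2/(2T-2\delta)\}$ in absolute value. The integral is therefore positive for large $\ell$, and this contradiction proves the claim.

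Thus some finite mixture of uniform densities on intervals containing $c$ has a slope surface that is positive on $B$ and negative on $R$. Mixing in a small amount of a triangular density centered at $c$ preserves this and makes $c$ the unique maximum. Call the result $g$.

The measure $g'$ is non-negative to the left of $c$ and non-positive to the right. Hence

$$\frac{g_h'(x)}{\phi_t(x-c)}=\int e^{(x-c)(y-c)/t-(y-c)^2/2t}\,g'(dy)$$

is strictly decreasing in $x$. So $g_h$ has exactly one critical point, and it lies between $B$ and $R$. □

**Proof of Theorem 2.2 :** We may assume $D\ge1$. The idea of dividing a Laplace transform by its zeros goes back to Laguerre [see Pólya and Szegő (1976), Part V].

Let $u$ be the slope surface and put $k=2r-1$. Take a small $\tau>0$, and set

$$T=t-\tau,\qquad \rho(\eta)=e^{-\eta^2/2T}u(\eta,\tau),\qquad z_j=x_j/T.$$

Then $u(x,t)=\phi_T(x)L\rho(x/T)$.

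Since $L\rho(z_1)=0$, the function $R(\eta)=\int_\eta^\infty e^{z_1\eta'}\rho(\eta')\,d\eta'$ decays faster than every exponential at both ends. With $\rho_1=e^{-z_1\eta}R$, integration by parts gives $L\rho(z)=(z-z_1)L\rho_1(z)$. Apply the mean value theorem to $R$. It shows that if $\rho_1$ alternates in sign at $q$ points, then $\rho$ alternates at $q+1$ points, beginning with the opposite sign.

Repeating the division, we obtain

$$L\rho(z)=-V(z)\prod_{j=1}^k(z-z_j),\qquad V=L\nu,\quad \nu=-\rho_k .$$

The zeros are consecutive and simple, and the last is a mode. Therefore $V>0$ on $[z_1,z_k]$. The identity $dx_j/dt=-u_{xx}/(2u_x)$ now gives

$$\frac{V'(z_j)}{V(z_j)}=x_j-T\,\frac{dx_j}{dt}-T\sum_{i\ne j}\frac1{x_j-x_i},$$

and this tends to $y_j$ as $\tau\to0$.

For small $\tau$, then, $V'-yV$ has signs $+,-,\ldots,+,-$ at $2D$ points. By (F1), so does $(\eta-y)\nu(\eta)$. Divide by $\eta-y$ and discard the first of these points to the right of $y$, or the last point if there is none. We find that $\nu$ alternates at $2D-1$ points beginning with $-$, so that $\rho_k$ does so beginning with $+$.

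Undoing the $k$ divisions, $\rho$ alternates at $2D-1+k=2(D+r-1)$ points, beginning with $-$. Hence $f_{\sqrt\tau}$ has at least $D+r-1$ antimodes. As it is positive and vanishes at infinity, it has at least $D+r$ modes. □

**Proof of Theorem 3.1 :** The argument adapts the interpolation method of Markov and Stieltjes for moment inequalities. Fix $0<\tau\le t_0/2$, and put $T=t_0-\tau$ and $\rho=u(\cdot,\tau)$. Let $x_0$ be the left end point of $J$, and let $\delta=|J|/(Kt_0)$. Define

$$W(y)=(1+e^{\delta y})^K\,e^{x_0y/T-y^2/2T},\qquad \omega(y)=\frac{e^{\delta y}}{1+e^{\delta y}} .$$

Let $\nu$ be the signed measure on $(0,1)$ that is the image of $W(y)\rho(y)\,dy$ under $\omega$.

For $0\le i\le K$, the point $x_i=x_0+i\delta T$ lies in $J$, and

$$\int\omega^i(1-\omega)^{K-i}\,d\nu=\frac{u(x_i,t_0)}{\phi_T(x_i)} .$$

These polynomials form a basis for those of degree at most $K$. Every such polynomial $p$ therefore satisfies

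$$\Big|\int p\,d\nu\Big|\le CM\max_{[0,1]}|p|,\tag{2}$$

with $C$ independent of $\tau$.

There are points $\omega_1<\cdots<\omega_k$ in $(0,1)$, with $k\le K$, such that $P\nu\ge0$ for $P(\omega)=\pm\prod(\omega-\omega_j)$. Let $G$ have $K$ bounded derivatives on $(0,1)$, and let $p$ be the polynomial of degree less than $k$ that interpolates $G$ at these points. Newton's formula gives

$$\max_{[0,1]}|p|\le C\|G\|_{C^K},\qquad |G-p|\le\|G\|_{C^K}|P|.$$

Since $\int|P|\,d|\nu|=\int P\,d\nu$, two applications of (2) yield $|\int G\,d\nu|\le CM\|G\|_{C^K}$.

Now take $G(\omega(y))=\psi(y)/W(y)$, and use $d/d\omega=\delta^{-1}(2+2\cosh\delta y)\,d/dy$. We obtain

$$\Big|\int\psi(y)u(y,\tau)\,dy\Big|\le CM\max_{j\le K}\ \sup_y\,|\psi^{(j)}(y)|\,e^{y^2/2T+C|y|}.$$

This proves the second assertion. For the first, take $\tau=t/2$ and $\psi(y)=\phi_{t-\tau}(x-y)$, and use

$$\max_y\left\{\frac{y^2}{2(t_0-\tau)}-\frac{(x-y)^2}{2(t-\tau)}\right\}=\frac{x^2}{2(t_0-t)} .$$

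The linear terms and polynomial factors add only $O(1+|x|)$ to the exponent. □

The proof of Theorem 3.2 needs two lemmas. The first says that a solution with finitely many sign changes cannot blow up while it vanishes on two analytic curves.

**Lemma 5.1 :** *Let $\rho$ be continuous with finitely many sign changes. Let $T>\tau$ be the supremum of the times $t$ for which $\int\phi_{t-\tau}|\rho|<\infty$, and suppose that $T<\infty$. Put $v(\cdot,t)=\phi_{t-\tau}*\rho$ for $\tau<t<T$. Then there are no functions $\gamma_1<\gamma_2$, analytic in a neighborhood of $T$, such that $v(\gamma_i(t),t)=0$ for $i=1,2$ and all $t<T$ near $T$.*

**Proof :** Suppose that there are, and put $d=\gamma_2-\gamma_1$. The function $w(\xi,t)=v(\gamma_1(t)+\xi d(t),t)$ satisfies

$$w_t=\frac{w_{\xi\xi}}{2d^2}+\frac{\gamma_1'+\xi d'}{d}\,w_\xi,\qquad w(0,t)=w(1,t)=0 .$$

The coefficients are analytic across $T$. Solve this Dirichlet problem from a time slightly before $T$ to a time slightly after it. The solution agrees with $w$ before $T$ by uniqueness, and it is analytic by (F4). Hence $v$ extends analytically to a neighborhood of $(x_0,T)$, for any $x_0$ between $\gamma_1(T)$ and $\gamma_2(T)$.

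Choose a non-zero polynomial $P$ with $P\rho\ge0$. For $t<T$,

$$P\big(x+(t-\tau)\partial_x\big)v(x,t)=\int\phi_{t-\tau}(x-y)P(y)\rho(y)\,dy .$$

At $x=x_0$, the left side extends analytically across $T$. Apart from the factor $\{2\pi(t-\tau)\}^{-1/2}$, the right side is the Laplace transform of a positive measure in the variable $1/\{2(t-\tau)\}$. It converges for $t<T$ and diverges for $t>T$. This contradicts (F5). □

The second lemma gives uniqueness at a merger, without assuming that the competitor is regular at the time of the merger.

**Lemma 5.2 :** *Let $u=\phi_t*\mu$ have a zero of order $k\ge2$ at $(x_*,t_*)$. Let $v$ be an analytic solution of the heat equation for all real $x$ and for $t<t_*$ near $t_*$. Suppose that $v$ vanishes on all $k$ branches, and on a further curve of zeros of $u$ that tends to a different point at time $t_*$. Then $v$ is a multiple of $u$.*

**Proof :** Move $(x_*,t_*)$ to the origin and write $t=-s^2$. After a reflection, the further curve is $x=\gamma(s)$ with $\gamma(0)>0$. By (1), $\gamma$ is analytic at $s=0$.

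The transformation $w\mapsto e^{\beta x+\beta^2t/2}w(x+\beta t,t)$ preserves the heat equation and replaces $\xi_i(s)$ by $\xi_i(s)+\beta s$. We may therefore assume that $\xi_1'(0)>0$. Put

$$\sigma=-\log s,\qquad a(\sigma)=\xi_1(s),\qquad b(\sigma)=\gamma(s)/s.$$

For large $\sigma$, the function $a$ decreases to $\zeta_1$ and $b$ increases to infinity.

Let $w\not\equiv0$ be any linear combination of $u$ and $v$, and set $Z(\xi,\sigma)=w(s\xi,-s^2)$. Then

$$Z_\sigma=\mathcal LZ:=Z_{\xi\xi}-\xi Z_\xi,$$

and $Z$ vanishes at $a$ and $b$. We use the frequency function of Poon (1996). With norms in $L^2((a,b),\phi)$, put $E=\|Z\|^2$ and $F=\|Z_\xi\|^2/E$. Here $E>0$ by analyticity.

At a moving end point, $Z_\sigma$ equals $-Z_\xi$ times the velocity of that end point. Integration by parts therefore gives $E'=-2FE$ and

$$\frac{d}{d\sigma}\|Z_\xi\|^2=-2\|\mathcal LZ\|^2-b'\,(Z_\xi^2\phi)(b)+a'\,(Z_\xi^2\phi)(a)\le-2\|\mathcal LZ\|^2 .$$

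Since $\langle\mathcal LZ,Z\rangle=-FE$, it follows that

$$F'\le-2\|\mathcal LZ+FZ\|^2/E .$$

Hence $F$ decreases to a limit $\kappa\ge0$, and $\|\mathcal LZ+FZ\|^2/E\to0$ along some sequence $\sigma_j\to\infty$.

Extend $\psi_j=Z(\cdot,\sigma_j)/\sqrt{E(\sigma_j)}$ by zero outside $(a,b)$. These functions are bounded in the Gaussian Sobolev space $H^1(\phi)$. That space is compactly embedded in $L^2(\phi)$, as the Hermite expansion shows. A subsequence thus converges to some $\psi\in H^1(\phi)$ of unit $L^2$ norm, vanishing to the left of $\zeta_1$.

The bound on $\mathcal L\psi_j$ also bounds $\psi_j''$ in $L^2$ on $(a(\sigma_j),\ell)$, for each fixed $\ell$. So the convergence is $C^1$ up to the left end point. Consequently

$$\psi''-\xi\psi'+\kappa\psi=0\ \text{ on }(\zeta_1,\infty),\qquad \psi(\zeta_1)=\cdots=\psi(\zeta_k)=0 .$$

Continue $\psi$ from $(\zeta_1,\infty)$ to a solution $\Psi$ of this equation on the whole line. Since $\zeta_k=-\zeta_1$, the two solutions $\Psi(\xi)$ and $\Psi(-\xi)$ both vanish at $\zeta_1$, and so they are proportional. Integrability at $+\infty$ then gives $\Psi\in H^1(\phi)$ on the whole line. It follows that $\kappa$ is an integer and that $\Psi$ is a multiple of $He_\kappa$. As $\zeta_1\ne0$, (F3) gives $\kappa=k$.

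In particular, at some time close to $t_*$, the function $w$ has one strict sign between the first two branches, with non-zero slope at both ends. Let $O^+$ and $O^-$ be the sets of combinations $w$ for which this happens with positive and with negative sign, respectively. Both sets are open, and $O^-=-O^+$. They are disjoint by the maximum principle between the two branches. We have shown that they cover all the non-zero combinations. If $u$ and $v$ were independent, they would disconnect a punctured plane, which is impossible. □

**Proof of Theorem 3.2 :** *Step 1: a non-zero limit.* Let $t_a$ be the time of the run in $\Omega$. Near its first two members, choose $x'<x''<x'''$ at which $u(\cdot,t_a)$ alternates in sign. Changing the signs of $u$ and of all the $u_n$ if necessary, we take the pattern to be $-,+,-$.

Choose $t_b>t_a$ so that the three vertical segments from $t_a$ to $t_b$ at these points lie in $\Omega$ and contain no zero of $u$. For large $n$, the function $u_n$ has the same weak signs on them. Multiply $u$ and each $u_n$ by positive constants so that their absolute values have maximum one on $[x',x''']\times\{t_a\}$.

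By the maximum principle, $1-u_n\ge0$ on $[x',x''']\times[t_a,t_b]$. Also $1-u_n(x'',t_b)\le1$. Fix $t_0\in(t_a,t_b)$ and a compact interval $J\subset(x',x''')$ of positive length. By (F2), $|u_n|\le C$ on $J\times\{t_0\}$.

Theorem 3.1 now bounds $u_n(\cdot,\tau)$ uniformly in $n$, for each $\tau<t_0$. This bound dominates the integrand in

$$u_n(\cdot,t)=\phi_{t-\tau}*u_n(\cdot,\tau),\qquad 0<\tau<t<t_0,$$

and in the derivatives of that formula. Every subsequence therefore has a further subsequence converging locally uniformly on $0<t<t_0$ to a function $v$ satisfying the same formula.

The limit $v$ is analytic, and it is non-zero by our normalization. Each $v(\cdot,t)$ has at most $K$ sign changes. Moreover $uv\ge0$ on $\Omega\cap\{t<t_0\}$. Hence $v$ vanishes on every member of the run for $t$ near $t_a$.

*Step 2: continuation to the merger.* Fix $\tau<t_a$. Extend $v$ by the integral $\phi_{t-\tau}*v(\cdot,\tau)$ up to its maximal time of convergence $T\le\infty$. The members of the run are analytic curves before $t_*$, so $v$ vanishes on them up to $\min(T,t_*)$. Lemma 5.1 gives $T\ge t_*$.

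*Step 3: identification of the limit.* Under (A2), Lemma 5.2 shows that $v$ is a multiple of $u$.

Under (A1), at least two members remain simple at $t_*$. They are distinct and analytic there, so Lemma 5.1 gives $T>t_*$. The exceptional member tends to a zero of some order $k\ge2$. By the strong maximum principle, no zeros lie between it and its neighbor in the run, and that neighbor tends to another point. The exceptional member is thus an outermost branch, and it corresponds to a root $\zeta\ne0$ of $He_k$.

Every non-zero combination of $u$ and $v$ is analytic at this zero and vanishes on this branch. By (1), its order $j$ at the zero satisfies $He_j(\zeta)=0$, so that $j=k$ by (F3). A combination $v-cu$ whose $k$-th derivative in $x$ vanishes there must therefore be identically zero.

In both cases $v=cu$, and by analyticity this holds for all $0<t<t_0$. The normalization and the inequality $uv\ge0$ give $c=1$.

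*Step 4: conclusion.* The whole normalized sequence converges to $u$ on $0<t<t_0$. Thus $u(\cdot,t)$ has at most $K$ sign changes at these times, and by causality at all later times. So $u\in\mathcal U_K$.

For a test function $\psi$ we have

$$\frac{d}{dt}\int\psi\,u_n(\cdot,t)=\frac12\int\psi''\,u_n(\cdot,t).$$

By the second part of Theorem 3.1, the right side is bounded uniformly in $n$ and in $t\le t_0/2$. Hence $|\langle\mu_n,\psi\rangle-\int\psi\,u_n(\cdot,t)|\le Ct$. Letting $n\to\infty$ and then $t\to0$ gives $\langle\mu_n,\psi\rangle\to\langle\mu,\psi\rangle$ for the normalized sequence. □

**Proof of Theorem 3.3 :** (a) By causality, $f_h'$ has exactly one sign change $\gamma(h)$ for each $h\in H$. Its zeros are isolated, so $\gamma$ is continuous. A compact set $Q$ on which $f_h'\ne0$ has positive distance from the graph of $\gamma$. Theorem 2.1 with small $\epsilon$ gives a unimodal $g$ that agrees with $f$ on $Q$.

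(b) Taking $g=f$ shows that $N^*(f)\le N(f)$. Suppose that $N^*(f)=k<\infty$. Exhaust the part of the window where $f_h'\ne0$ by compact sets $Q_n$, and choose $g_n$ agreeing with $f$ on $Q_n$ with $N(g_n)\le k$. Their slope surfaces lie in $\mathcal U_{2k-1}$. By Theorem 3.2 so does the slope surface of $f$, and hence $N(f)\le k$.

(c) First let $f$ be any probability distribution, and consider a run that begins and ends with a mode. While its members remain simple, they remain consecutive, by the strong maximum principle. Along an antimode, the height of the smooth has $t$ derivative $\frac12f_h''>0$, and the adjacent modes are higher still. So the heights of all the members are bounded below by a positive constant.

Since $f_h\le(2\pi t)^{-1/2}$, the run can be followed only up to a finite time $t_*$. On compact intervals of bandwidths, $f_h(x)\to0$ uniformly as $|x|\to\infty$, so the members remain bounded. The cluster set of each member at $t_*$ is a connected subset of a discrete zero set, and is therefore a single point. At least one of these limits is degenerate, for otherwise the run could be continued. This proves the first sentence of Condition A.

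Under the assumptions of (c), all critical points lie in the convex hull of the support. Degenerate ones are isolated in scale space. Hence for $h$ slightly above $h_0$, the critical points are all non-degenerate and include at least two modes. Take all of them as the run; its final time is $t_*=h_*^2$.

By causality no other sign changes appear before $t_*$. So every branch of a multiple zero at $t_*$ belongs to the run. If $f_{h_*}$ has another critical point, then a member of the run tends to it, by (1). Thus (A2) holds. □

**Proof of Theorem 4.1 :** On the event $\Delta_n<\lambda_n$, the closure of the blue set is a compact subset of $\{f_h'>0\}$, and the closure of the red set is a compact subset of $\{f_h'<0\}$. On this event, then, $\hat N_n\le N^*(f)\le N(f)$. This gives the first assertion, and with Theorem 3.3(a) it gives (a).

Let $Q$ be a fixed compact set on which $f_h'\ne0$. Since $\Delta_n+\lambda_n\to0$ in probability, all of $Q$ is colored correctly with probability tending to one. When that happens, every compatible $g$ agrees with $f$ on $Q$. If $k\le N(f)$, Theorem 3.3(b) provides a $Q$ on which agreement forces $N(g)\ge k$. This proves (b).

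For (c), choose a test function $\psi\ge0$ supported in $J$ with $\langle f',\psi\rangle>0$. There is a $Q$ such that every $g$ with $N(g)\le k$ that agrees with $f$ on $Q$ has $\langle g',\psi\rangle>0$. Otherwise an exhaustion by compact sets would produce a sequence contradicting Theorem 3.2. No such $g$ is non-increasing on $J$. The non-decreasing case is the same. □
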